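\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Dimensionality Reduction with Linearly Many Reflections: Upper and Lower Bounds for Densification before Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Durrant proposed to densify sparse data with a linear-time Householder reflection and then to keep a random subset of the features. We ask what this scheme can achieve with any sequence of reflections of total cost $O(d)$, where $d$ is the data dimension. With uniform sampling it can achieve very little. On random sparse binary data the required number of features falls by at most a constant factor, even if the reflections are fitted to the data. With sampling from a fixed stratum of $d^{1-\gamma}$ features it gives Johnson-Lindenstrauss-type guarantees for all data. The reason is that $O(d)$ reflections, each acting on two coordinates, can bring any $d^{1-\gamma}$ normalized Walsh-Hadamard coefficients exactly into prescribed coordinates. In particular, $O(d)$ orthogonal operations on pairs of coordinates give an embedding whose dimension $k$ has optimal order, for all $k\le d^{1/2-\gamma}$. The pruned fast transform uses $O(d\log k)$ such operations and the Kac walk uses $O(d\log d)$.
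\end{abstract}

\section{Introduction}
Random subspace (RS) \cite{ho} reduces dimension by keeping $k$ randomly chosen features. Lim and Durrant \cite{ld} showed that it approximately preserves Euclidean geometry when no feature carries much more than its share of a vector's norm. Sparse data violate this condition, so they first apply a Householder reflection, which is an exact isometry and takes linear time. The gain on very sparse data is small. They close by suggesting two remedies: to build the reflection from the distribution of the features, or to replace uniform sampling by a stratified scheme.

Here we analyse both suggestions for arbitrary sequences of reflections, charging each reflection for the number of coordinates on which it acts. We prove that the first remedy fails on its own. On random binary data with about $s$ non-zeros per point, RS needs $\Omega(d/s)$ features after any such preprocessing of linear cost, however it is chosen. We then show that the second remedy succeeds without any assumption on the data. We construct an isometry of linear cost after which $d^{1-\gamma}$ designated features hold a subsampled randomized Hadamard transform of the input.

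The construction is our main result. The difficulty is that every step must be orthogonal. No intermediate quantity may be amplified, and there is no scratch space in which unwanted terms can be left. Under this restriction the full Hadamard transform provably has cost $\Omega(d\log d)$ \cite{ailon}.

\section{Background and Motivation}
The data are $N\ge2$ points $X_1,\ldots,X_N\in\R^d$. We regard $\R^d$ as a subspace of $\R^D$, for $D\ge d$, by appending features equal to zero. The coordinate vectors are $e_1,e_2,\ldots$.

\subsection{Random Subspace Projection (RS)}
An RS projection $P$ keeps $k$ features, drawn uniformly without replacement. If they are drawn from a fixed subset of the features, we call that subset the \emph{stratum}. The regularity of $X\in\R^d$ is $c=d\|X\|_\infty^2/\|X\|_2^2$. The bound in \cite{ld} is that $k=O(c^2\epsilon^{-2}\ln(N/\delta))$ features preserve all squared distances within a factor $1\pm\epsilon$, with probability $1-\delta$. The hypothesis is stated there for the points, but the proof uses it for their differences. It is needed for the differences, as the points $\mathbf 1$ and $\mathbf 1-2e_1$ show.

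A binary vector with $s<d/4$ non-zeros has $c=d/s$. The reflection with normal $\mathbf 1/\sqrt d$ lowers this to $d/s-4+4s/d$ \cite[Theorem 3]{ld}.

\subsection{Orthogonal Preprocessing and its Cost}
A \emph{gate} is a reflection $I-2vv^T$ whose unit normal $v$ has at most two non-zero entries. The \emph{cost} of an orthogonal matrix is the least number of gates of which it is a product. Sign changes and transpositions are gates, and a rotation of two coordinates has cost at most two.

A unit vector on $w\ge2$ coordinates can be carried to any one of them by $w-1$ gates, each of which clears one entry. Hence a reflection whose normal has $w$ non-zeros has cost at most $2w-1$, and every orthogonal matrix of order $D$ has cost $O(D^2)$. Up to a constant factor, cost is the time needed to apply a sequence of arbitrary Householder reflections one after another.

For $d=2^n$ and $\xi\in\F_2^n$ let $h_\xi:=d^{-1/2}\big((-1)^{\xi\cdot x}\big)_{x\in\F_2^n}$. These vectors are the rows of the normalized Walsh-Hadamard matrix $W_n=W_1^{\otimes n}$. Ailon and Chazelle \cite{ac} densify data by random signs followed by $W_n$, at cost $O(d\log d)$. If only $k$ outputs are wanted, pruning lowers the cost to $O(d\log k)$ \cite{al}. This is the smallest published cost known to us for a Johnson-Lindenstrauss map on general data.

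Ailon and Chazelle also proposed the Kac walk, a product of random plane rotations. Jain et al.\ \cite{kac} proved that $O(d\log d)$ such rotations suffice over a wide range of parameters; see \cite{chiclana,psv} for recent work. Fandina, H{\o}gsgaard and Larsen \cite{fhl} note that the walk cannot be shortened. They also discuss the absence of any lower bound that excludes time $O(d)$.

Without orthogonality the situation is different. The Fourier transform has recently been computed in $O(d(\log d)^{1-10^{-13}})$ operations with unrestricted coefficients \cite{dft}, and circuits for $W_n$ are studied in \cite{tradeoffs}. Ailon's entropy bound \cite{ailon} shows that no such saving for $W_n$ is possible with gates.

\subsection{Motivation}
Ailon's argument leaves two ways out for the scheme of \cite{ld}. An isometry fitted to $N\ll d$ points has only to densify those points, and its matrix may have little entropy. An isometry followed by stratified sampling needs only $K$ dense rows, where $K$ is the size of the stratum, and for these the argument gives only $\Omega(K\log d)$. We close the first way for random sparse data and show that the second is open.

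\section{Theory}
Our first theorem says that $d^{1-\gamma}$ dense reflections with suitable normals can be applied for a constant times the cost of one. The second draws the consequence for RS, and the third is the lower bound. We describe the construction in Section \ref{sec:smooth} and give the remaining proofs in the Appendix. In the first two theorems $d$ is a power of two, which can be arranged by padding.

\begin{theorem}[Densification of a Stratum]\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $d=2^n$, let $K\le d^{1-\gamma}$, and let $\xi_1,\ldots,\xi_K\in\F_2^n$ be distinct. Put $v_j:=(e_{d+j}-h_{\xi_j})/\sqrt2\in\R^{d+K}$. Then
\[
H:=\prod_{j=1}^K\left(I-2v_jv_j^T\right)
\]
has cost at most $C_\gamma d$.
\end{theorem}

The $v_j$ are orthonormal and $H$ exchanges $h_{\xi_j}$ with $e_{d+j}$. Thus feature $d+j$ of $HX$ is exactly $h_{\xi_j}^TX$.

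\begin{theorem}[Stratified Bound]\label{thm:jl}
There is an absolute constant $C$ with the following property. Let $d$ be a power of two and let $\gamma,\epsilon,\delta\in(0,1/2)$. Suppose that either
\begin{enumerate}
\item[(a)] $K=\lfloor d^{1-\gamma}\rfloor$ and $C\epsilon^{-2}\ln(N/\delta)\left(\ln^4d+\ln(1/\delta)\right)\le k\le K$, or
\item[(b)] $K=\lfloor d^{1/2-\gamma}\rfloor$ and $C\epsilon^{-2}\ln(N/\delta)\le k\le K$.
\end{enumerate}
Then there are a fixed stratum of $K$ features and a random orthogonal matrix $U$, of order at most $2d$ and cost $O_\gamma(d)$, such that the following holds for any $X_1,\ldots,X_N\in\R^d$. If $P$ is an independent RS projection onto $k$ features of the stratum, then with probability at least $1-\delta$ we have, for all $i,j$:
\[
(1-\epsilon)\|X_i-X_j\|_2^2\le\frac dk\|PU(X_i-X_j)\|_2^2\le(1+\epsilon)\|X_i-X_j\|_2^2 .
\]
\end{theorem}

\begin{theorem}[Lower Bound for Uniform Sampling]\label{thm:lower}
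There is an absolute constant $C$ with the following property. Let $16\le s\le d/2$ and $N\ge C(d/s)\ln^2d$. Let $X_1,\ldots,X_N\in\{0,1\}^d$ have independent entries, each equal to one with probability $s/d$. Then with probability at least $1-1/d$ the following holds simultaneously for all $D\ge d$ and all orthogonal matrices $U$ of order $D$. If $U$ has cost $T$ and
\[
1\le k\le\frac{d}{Cs}\,2^{-CT/d},
\]
then there are $i,j$ such that an RS projection $P$ onto $k$ of the $D$ features satisfies
\[
\pr\left\{\frac Dk\|PU(X_i-X_j)\|_2^2<\frac12\|X_i-X_j\|_2^2\right\}>\frac12 .
\]
\end{theorem}

\subsection{Discussion of Bounds}
The cost in Theorem \ref{thm:main} has optimal order, because every one of the $d$ features must meet a gate. The range of $K$ cannot be extended beyond $O(d/\log d)$, because Lemma \ref{lem:entropy} below shows that $H$ has cost at least $\frac12K\log_2d$.

Theorem \ref{thm:jl} has no regularity constant. Case (b) attains the optimal order of $k$ \cite{ln} in the range covered by \cite{al}, and it removes the factor $\log k$ from the cost. The transform works in place on the padded vector. Since every step is an isometry, an error made at one gate keeps its norm through all later gates. The errors therefore at most add, and $O(\log d)$ bits of precision suffice.

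In Theorem \ref{thm:lower} the matrix $U$ may be chosen after seeing the data. The data may span a very small subspace: if $d/s$ is polylogarithmic in $d$, then so is the required $N$. To bring $k$ down even to $\sqrt{d/s}$, for large $d/s$, takes cost $\Omega(d\log(d/s))$.

The two bounds can be compared on one example. Take $s=\sqrt d$, $N=d$ and constant $\epsilon,\delta$. At linear cost, uniform RS needs $\Omega(\sqrt d)$ features even with a fitted isometry. Stratified RS needs $O(\log d)$ features with an isometry that ignores the data.

We count only the cost of applying the transform, and not that of finding its gates. Our constant $C_\gamma$ is very large, so we make no claim about practical running times and report no experiments.

\section{Smoothing Data Using Many Householder Transforms}\label{sec:smooth}
We first compute a weakened copy of the coefficients of one block of features. We then show that this is enough to move a small part of those coefficients into the stratum, with no other effect. When there are many blocks, a small part from each is all that we need.

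A \emph{dilation} of a real matrix $A$, of \emph{size} $S$ and \emph{scale} $\kappa$, is an orthogonal matrix of order at most $S$ and cost at most $S$ that contains $A/\kappa$ as a submatrix. The rows and columns of the submatrix may be taken in any order. We prove the following in the Appendix.

\begin{proposition}\label{prop:dilation}
Fix $\gamma\in(0,1)$. For all sufficiently large $B=2^b$, every matrix formed by at most $B^{1-\gamma}$ distinct rows of $W_b$ has a dilation of size $O_\gamma(B)$ and scale $B^\gamma$.
\end{proposition}

A dilation cannot be used directly. It shrinks the coefficients by the factor $\kappa$, and it mixes them with whatever its other coordinates contain. The next lemma deals with both problems.

\begin{lemma}[Small Rotations]\label{lem:rot}
Let $A$ be a $K\times B$ matrix with orthonormal rows $a_1,\ldots,a_K$, and suppose that $A$ has a dilation of size $S$ and scale $\kappa\ge2$. Let $D\ge S+K$. Place the $a_j$ on a block of $B$ coordinates of $\R^D$, and let $f_1,\ldots,f_K$ be distinct coordinate vectors outside this block. For $|\theta|\le4/\kappa$ let $G$ rotate each plane $\mathrm{span}(f_j,a_j)$ so that
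\[
Gf_j=\cos\theta\,f_j+\sin\theta\,a_j,
\]
and let $G$ fix the orthogonal complement of these planes. Then $G$ has cost $O(S)$, with an absolute constant.
\end{lemma}

\begin{proof}
Put $\alpha:=1/\kappa$ and $\beta:=\sqrt{1-\alpha^2}$. Let the dilation $V$ act on coordinates other than the $f_j$, with the columns of $A$ on the block. The rows of $V$ that contain $A/\kappa$ have the form
\[
r_j=\alpha a_j+\beta g_j,
\]
where $g_j$ vanishes on the block and on all the $f_i$. The $r_j$ are orthonormal and so are the $a_j$, hence so are the $g_j$. The spaces $\Pi_j:=\mathrm{span}(f_j,a_j,g_j)$ are therefore three-dimensional and mutually orthogonal.

The matrix $V$ carries the $r_j$ to coordinate vectors and fixes the $f_j$. Conjugating $K$ plane rotations by $V$, we can rotate all the planes $\mathrm{span}(f_j,r_j)$ by any common angle at cost $O(S)$. Conjugating also by a sign change on the block, we can do the same for the planes $\mathrm{span}(f_j,r_j')$, where $r_j':=-\alpha a_j+\beta g_j$. Within $\Pi_j$ this second rotation has axis $\nu_j:=\beta a_j+\alpha g_j$.

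Since $|\sin(\theta/2)|\le2\alpha$, we can choose $\psi$ with $2\alpha\sin\psi=\sin(\theta/2)$. A rotation of the first kind carries $f_j$ to $\cos\psi\,f_j+\sin\psi\,r_j$. The inner product of this unit vector with $\nu_j$ is $2\alpha\beta\sin\psi=\beta\sin(\theta/2)$. The unit vector
\[
w_j:=\cos(\theta/2)f_j+\sin(\theta/2)a_j
\]
has the same inner product with $\nu_j$. So a rotation of the second kind, through an angle independent of $j$, carries the one to the other.

We thus have a matrix $Q$ of cost $O(S)$ with $Qf_j=w_j$ for all $j$. Let $Z:=I-2\sum_jf_jf_j^T$, which is a product of $K\le S$ gates. Then $QZQ^T=I-2\sum_jw_jw_j^T$. In the plane $\mathrm{span}(f_j,a_j)$ the normals $f_j$ and $w_j$ are at angle $\theta/2$, so $QZQ^TZ=G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $d$ is large in terms of $\gamma$. Put $b:=\lfloor(1-\gamma/2)n\rfloor$, $B:=2^b$, $M:=d/B$ and $\kappa:=B^{\gamma/4}$. Then
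\[
K\le B^{1-\gamma/4}\qquad\text{and}\qquad 4\le\kappa^2\le d^{\gamma/2}\le M .
\]

Suppose first that the $\xi_j$ are distinct in their first $b$ coordinates. Divide the $d$ features into $M$ blocks according to their last $n-b$ coordinates. Then
\[
h_{\xi_j}=M^{-1/2}\sum_{i=1}^M\sigma_{ji}\,a_j^{(i)},
\]
where $\sigma_{ji}=\pm1$, the $a_j$ are distinct rows of $W_b$, and $a_j^{(i)}$ is $a_j$ placed on block $i$. By Proposition \ref{prop:dilation}, applied with $\gamma/4$, the matrix with rows $a_j$ has a dilation of scale $\kappa$ and size $S=O_\gamma(B)$. For large $d$ we have $S\le d$.

Write $f_j:=e_{d+j}$ and $\theta_i:=\arcsin\big((M+i)^{-1/2}\big)$, so that $\theta_i\le\frac\pi2M^{-1/2}\le4/\kappa$. Apply Lemma \ref{lem:rot} to block $i$ and conjugate by suitable sign changes of the $f_j$. This gives a matrix $G_i$ of cost $O(S)$ which fixes all other blocks and satisfies
\[
G_if_j=\cos\theta_i\,f_j-\sin\theta_i\,\sigma_{ji}a_j^{(i)} .
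\]
Since $\cos^2\theta_i=(M+i-1)/(M+i)$, induction on $i$ gives
\[
G_1\cdots G_if_j=\frac1{\sqrt{M+i}}\Big(\sqrt M\,f_j-\sum_{l\le i}\sigma_{jl}\,a_j^{(l)}\Big).
\]
Thus $G:=G_1\cdots G_M$ carries $f_j$ to $v_j$. It follows that $H=G\big(I-2\sum_jf_jf_j^T\big)G^T$, which has cost $O(MS)=O_\gamma(d)$.

The same bound holds if the vectors $\Lambda\xi_j$ are distinct in their first $b$ coordinates, for some invertible matrix $\Lambda$ over $\F_2$. Indeed $\xi\cdot x=(\Lambda\xi)\cdot(\Lambda^{-T}x)$, and relabelling the features does not change the cost. Call such a set of frequencies separated.

Now take any $K'\le K$ frequencies and a uniformly random $\Lambda$. A given pair agrees in its first $b$ coordinates with probability $(M-1)/(d-1)\le1/B$. For some $\Lambda$, therefore, at most $K'^2/B\le K'B^{-\gamma/4}$ pairs agree. Setting aside one member of each such pair leaves a separated set. Repeating with the frequencies set aside, we partition $\{\xi_1,\ldots,\xi_K\}$ into at most $\lceil4/\gamma\rceil$ separated sets. The reflections in $H$ commute, so we can treat these sets one after another.
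\end{proof}

\emph{Comments on Theorem \ref{thm:main}.} Each $G_i$ uses the other blocks as workspace while they still hold data, and returns them unchanged. The ingredients of this step come from quantum computation. Dilations are called block encodings there \cite{gslw}, rotating by a pair of reflections underlies amplitude amplification \cite{bhmt}, and borrowed workspace appears in \cite{barenco}.

Proposition \ref{prop:dilation} also draws on earlier ideas. It interpolates parity on the middle Hamming weights, as Alman and Williams \cite{aw} did to show that $W_n$ is not rigid. We interpolate on the spectrum, which keeps the scale small. It also uses an erasure code to share work among many arrays, as Fosli et al.\ \cite{fikw} do in homomorphic secret sharing. The code is an expander code in the style of \cite{ael,ss}.

\section{Conclusions and Future Work}
Householder preprocessing of linear cost cannot make uniform RS work on sparse binary data, even when it is fitted to those data. It can make RS work on all data if the features are drawn from a stratum of size $d^{1-\gamma}$.

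Three questions remain. The largest $K$ for which Theorem \ref{thm:main} holds with cost $O(d)$ is at least $d^{1-\gamma}$ for every fixed $\gamma$ and at most $O(d/\log d)$, and we do not know where it lies. We have removed the logarithmic factors from $k$ only for $k\le d^{1/2-\gamma}$. Finally, a construction with a modest constant would be needed before the method could compete with the pruned transform in practice.

\appendix
\section{Proofs of Bounds}
We use five known results. A matrix $\Phi$ is called \emph{$(m,\epsilon)$-isometric} if $\big|\|\Phi x\|_2^2-1\big|\le\epsilon$ for all unit vectors $x$ with at most $m$ non-zeros.

\begin{lemma}[Marcus, Spielman and Srivastava \cite{mss}]\label{lem:mss}
For every $\Delta\ge3$ and every $n\ge2$ there is a $\Delta$-regular bipartite multigraph, with $n$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$.
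\end{lemma}

\begin{lemma}[{Dirksen \cite[Theorem 4.1]{dirksen}, after \cite{rv}}]\label{lem:rip}
There is an absolute constant $C_1$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $C_1m\epsilon^{-2}\max\{\ln^4d,\ln(1/\delta)\}\le k\le d=2^n$. Keep each row of $\sqrt{d/k}\,W_n$ independently with probability $k/d$. The result is $(m,\epsilon)$-isometric with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[{Krahmer and Ward \cite[Theorem 3.1]{kw}}]\label{lem:kw}
Let $\epsilon,\delta\in(0,1)$, let $\Phi$ be $(m,\epsilon/4)$-isometric with $m\ge40\ln(4p/\delta)$, and let $\Sigma$ be a diagonal matrix of independent uniform signs. For any $p$ fixed vectors, with probability at least $1-\delta$, the map $\Phi\Sigma$ preserves all their squared norms within a factor $1\pm\epsilon$.
\end{lemma}

\begin{lemma}[{Convex concentration \cite[Theorem 6.10]{blm}, rescaled}]\label{lem:conc}
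Let $Y$ have independent entries in $[-1,1]$, and let $f$ be convex and $1$-Lipschitz for the Euclidean norm. Then $\pr\{f(Y)>\E f(Y)+t\}\le e^{-t^2/8}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Ailon \cite{ailon}]\label{lem:entropy}
If $U$ is a product of $T$ gates, then $\sum_{i,j}U_{ij}^2\log_2(1/U_{ij}^2)\le2T$.
\end{lemma}

\emph{Comment:} The last lemma has a short proof. Two entries whose squares sum to $w$ contribute between $w\log_2(1/w)$ and $w\log_2(1/w)+w$. A gate acts on two rows and preserves $w$ in each column. These values of $w$ sum to $2$, so the gate raises the total by at most $2$.

\subsection{Operations on Dilations}
A dilation of $A$ is also a dilation of every submatrix of $A$, and its transpose is a dilation of $A^T$. The following rules are standard for block encodings \cite{gslw}. We verify them for our notion of cost. All implied constants in this subsection are absolute.

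\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] Let $A$ be a $p\times q$ matrix with $z$ non-zeros whose absolute row sums and column sums are at most $\kappa$. Then $A$ has a dilation of size $O(p+q+z)$ and scale $\kappa$.
\item[(b)] If $A_i$ has a dilation of size $S_i$ and scale $\kappa_i$, then $A_l\cdots A_1$ has one of size $2\sum_iS_i$ and scale $\prod_i\kappa_i$.
\item[(c)] Under the same assumption, $A_1+A_2+A_3$ has a dilation of size $O(S_1+S_2+S_3)$ and scale $3(\kappa_1+\kappa_2+\kappa_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take one coordinate for each non-zero entry $(i,j)$, one for each row and one for each column. Let $x_j$ have entries $\mathrm{sign}(A_{ij})\sqrt{|A_{ij}|/\kappa}$ at the non-zeros of column $j$, and complete it to a unit vector using the coordinate of that column. Let $y_i$ have entries $\sqrt{|A_{ij}|/\kappa}$ at the non-zeros of row $i$, and complete it using the coordinate of that row. Then $y_i^Tx_j=A_{ij}/\kappa$. The $x_j$ have disjoint supports, so they are columns of an orthogonal matrix $V_1$ of cost $O(q+z)$. Likewise the $y_i$ are columns of an orthogonal matrix $V_2$ of cost $O(p+z)$. Take $V_2^TV_1$.

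(b) Place the dilations on disjoint sets of coordinates and apply them in turn. After each one, move its outputs to the inputs of the next by transpositions. Start with $x$ on the first inputs and zero elsewhere. Each dilation then finds zeros on all its coordinates except its inputs, so the last outputs are $A_l\cdots A_1x/\prod_i\kappa_i$.

(c) The sum is the product of $[\kappa_1I\ \ \kappa_2I\ \ \kappa_3I]$, the block-diagonal matrix with blocks $A_i/\kappa_i$, and $[I\ \ I\ \ I]^T$. The direct sum of the given dilations is a dilation of the middle factor, of scale one. Now apply (a) and (b).
\end{proof}

By (a), the identity has a dilation of any scale $\kappa\ge1$. So by (b) we may raise the scale of a dilation at will, losing a constant factor in its size.

\subsection{An Erasure Code with Small Decoding Coefficients}
In this subsection and the next, $\eta\le1/10$ is the reciprocal of an integer, and implied constants depend only on $\eta$.

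\begin{lemma}\label{lem:code}
There is an integer $\Delta$ such that for every $n\ge2$ there is a real matrix $F$ with the following properties.
\begin{enumerate}
\item[(a)] $F$ has $(1-\eta)n\Delta/2$ rows, and $n\Delta$ columns arranged in $n$ groups of $\Delta$. Each row and each column has $O(1)$ non-zeros, of magnitude $O(1)$.
\item[(b)] Let $J$ be a set of at most $(1/2-\eta)n$ groups. Then each entry of $z\in\R^{n\Delta}$ is a linear combination of the entries of $Fz$ and the entries of $z$ outside the groups in $J$. The coefficients do not depend on $z$, and their absolute sum is $n^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta:=\eta/6$ and let $\Delta\ge4/\zeta^3$ be a multiple of the even integer $1/\zeta$. Index the entries of $z$ by the edges of the graph in Lemma \ref{lem:mss}. The groups correspond to the right vertices.

Give each left vertex $p=(1/2-5\zeta)\Delta$ checks and each right vertex $p=2\zeta\Delta$ checks. At a vertex with incident entries $z_1,\ldots,z_\Delta$ the checks are $\sum_ii^lz_i$ for $0\le l<p$. The checks are the rows of $F$, and (a) follows. Vandermonde matrices are invertible, so a vertex with at most $p$ unknown incident entries can solve for them, with coefficients of absolute sum $O(1)$.

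Let $Z$ be a set of vertices on one side. The numbers of edges into $Z$ from the vertices on the other side have mean $\Delta|Z|/n$. By Lemma \ref{lem:mss}, their squared deviations from this mean sum to at most $4\Delta|Z|$. Hence the set $Z'$ of vertices with more than $(|Z|/n+\zeta)\Delta$ edges into $Z$ satisfies
\[
|Z'|\le\frac{4|Z|}{\zeta^2\Delta}\le\zeta|Z| .
\]

Put $Z_0:=J$ and $Z_{l+1}:=Z_l'$. We claim that after $l$ rounds of solving, every unknown edge meets $Z_l$. This holds for $l=0$. If it holds for $l$, then a vertex on the other side and outside $Z_{l+1}$ has at most $(|Z_l|/n+\zeta)\Delta$ unknown edges. For $l=0$ the vertex is on the left and this number is at most $(1/2-5\zeta)\Delta$. For $l\ge1$ it is at most $2\zeta\Delta\le(1/2-5\zeta)\Delta$. So the vertex can solve for its edges, which proves the claim.

Since $|Z_l|\le\zeta^ln$, all entries are known after $O(\log n)$ rounds. Each round multiplies the absolute sum of the coefficients by $O(1)$, which proves (b).
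\end{proof}

\subsection{Coefficients of Low Weight}
Fix an orthonormal basis $u_0,u_1$ of $\R^2$. We view $y\in(\R^2)^{\otimes n}$ as an array with $n$ axes. For $J\subseteq\{1,\ldots,n\}$, let $u_J$ be the tensor product with factor $u_1$ on the axes in $J$ and $u_0$ on the others. Let $E_{n,t}$ be the matrix with rows $u_J^T$ for $|J|\le t$.

\begin{lemma}\label{lem:tail}
If $n$ is sufficiently large and $0\le t\le(1/2-2\eta)n$, then $E_{n,t}$ has a dilation of size $O(2^n)$ and scale $n^{O(\log n)}$.
\end{lemma}

\begin{proof}
\emph{Removing one axis.} Suppose that $t\le(1/2-\eta)m$ and that $r$ is a multiple of $m\Delta$. We claim that
\begin{equation}\label{eq:step}
I_r\otimes E_{m,t}=A'\,\big(I_{(2-\eta)r}\otimes E_{m-1,t}\big)\,A,
\end{equation}
where $A$ and $A'$ have dilations of size $O(r2^m)$ and scale $m^{O(1)}$.

Divide the $r$ input arrays into batches of $m\Delta$. Index the arrays $y_e$ of a batch by the columns of the matrix $F$ from Lemma \ref{lem:code}, taken with $m$ groups. The map $A$ forms two kinds of array with $m-1$ axes:
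\begin{itemize}
\item for $e$ in group $j$, the contraction of $y_e$ with $u_0$ along axis $j$;
\item for each row $i$ of $F$, the contractions of $\sum_eF_{ie}y_e$ with $u_0$ and with $u_1$ along the first axis.
\end{itemize}
This gives $m\Delta+(1-\eta)m\Delta$ arrays per batch, as required. Each row and column of $A$ has $O(1)$ non-zeros, of magnitude $O(1)$, so Lemma \ref{lem:rules}(a) applies to $A$.

Now apply $E_{m-1,t}$ to all these arrays. Fix $J$ with $|J|\le t$ and put $z_e:=u_J^Ty_e$. Among the outputs, the arrays of the first kind supply $z_e$ for every $e$ in a group $j\notin J$. The arrays of the second kind supply all of $Fz$. We let $A'$ recover $z$ from these values by Lemma \ref{lem:code}(b).

Each output is used for at most one set $J$ in one batch. So each row and column of $A'$ has $O(m)$ non-zeros, of magnitude $m^{O(1)}$. By Hoeffding's inequality there are at most $2^me^{-2\eta^2m}$ sets $J$, and hence $A'$ has $O(r2^m)$ non-zeros. It also has $O(r2^m)$ rows and columns. Lemma \ref{lem:rules}(a) now proves the claim.

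If $r\ge4m\Delta/\eta$ is not a multiple of $m\Delta$, we first append zero arrays. The new number of arrays is then at least $r$ and at most $(2-\eta)r+2m\Delta\le(2-\eta/2)r$. Each has half the former length. Thus one step multiplies the total length by at most $1-\eta/4$.

\emph{Iterating.} Put $n_0:=\lceil2\log_2n\rceil$. Slice the input along its first $n_0$ axes into $r=2^{n_0}\ge n^2$ arrays. Then $E_{n,t}=A''(I_r\otimes E_{n-n_0,t})$, where $A''$ combines the slices. Each row and column of $A''$ has at most $r$ non-zeros, of magnitude at most one, and there are at most $2^ne^{-2\eta^2n}$ rows. So $A''$ has a dilation of size $O(2^n)$ and scale $r$.

Apply \eqref{eq:step} in succession $l:=\lceil4\eta^{-1}\ln n\rceil$ times. The number $m$ of axes stays at least $n-O(\log n)$, and the number of arrays stays at least $n^2$. For large $n$ the conditions on $t$ and $r$ therefore hold throughout. The total length is then at most $2^n/n$. We finish by changing to the basis $u_0,u_1$ along every axis of every array. This is an orthogonal map of cost $O(2^n)$, and it is a dilation of scale one of the remaining factor.

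We have written $E_{n,t}$ as a product of $O(\log n)$ matrices. Their dilations have scale $n^{O(1)}$ each. Their sizes sum to $O(2^n)$, because the total length decreases geometrically. Lemma \ref{lem:rules}(b) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dilation}}
Put $t:=\lfloor(1/2-2\eta)b\rfloor$, $m:=b-2t$ and $\Gamma:=\sum_{i\le m}\binom bi$. For large $b$ we have $m\le5\eta b$. By the entropy bound for binomial sums, we can therefore fix $\eta$ in terms of $\gamma$ so that $\Gamma\le B^{\gamma/4}$.

The matrix $W_1$ is itself a reflection. Let $u_0,u_1$ be its unit eigenvectors for $+1$ and $-1$. Let $L$ be the sum, over the $b$ axes, of the projection $u_1u_1^T$ acting on that axis. Then
\[
Lu_J=|J|\,u_J\qquad\text{and}\qquad W_bu_J=(-1)^{|J|}u_J .
\]
Define the polynomial
\[
q(w):=(-1)^t\sum_{i=0}^m(-2)^i\binom{w-t}{i}.
\]
By the binomial theorem, $q(w)=(-1)^w$ for all integers $t\le w\le b-t$.

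For integers $0\le w\le b$ and $i\le m$ we have $\big|\binom{w-t}i\big|\le\binom bi$. This is clear for $w\ge t$. For $w<t$ the left side equals $\binom{t-w+i-1}{i}$, and $t+m\le b$. Hence $|q(w)|\le2^m\Gamma\le\Gamma^2$ for all these $w$, and $q(L)$ has operator norm at most $\Gamma^2$.

The matrix $W_b-q(L)$ is diagonal in the basis $(u_J)$, and it vanishes on $u_J$ when $t\le|J|\le b-t$. Therefore
\begin{equation}\label{eq:split}
W_b=q(L)+E^T\Theta E+E'^T\Theta'E' .
\end{equation}
Here $E:=E_{b,t}$, and $E'$ is the same matrix with $u_0$ and $u_1$ interchanged. The matrices $\Theta,\Theta'$ are diagonal, with entries of magnitude at most $1+\Gamma^2$. By Lemmas \ref{lem:rules} and \ref{lem:tail}, each of the last two terms has a dilation of size $O_\gamma(B)$ and scale $(1+\Gamma^2)b^{O(\log b)}$.

In the coordinate basis, $L$ only connects indices at Hamming distance at most one. So each row and column of $q(L)$ has at most $\Gamma$ non-zeros, each of magnitude at most $\Gamma^2$. The selected rows of $q(L)$ contain at most $B^{1-\gamma}\Gamma\le B$ non-zeros. By Lemma \ref{lem:rules}(a) they have a dilation of size $O(B)$ and scale $\Gamma^3$.

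Restrict \eqref{eq:split} to the selected rows and apply Lemma \ref{lem:rules}(c). We obtain a dilation of size $O_\gamma(B)$ and scale $O_\gamma(B^{3\gamma/4})$. For large $B$ we may raise the scale to $B^\gamma$. \qed

\subsection{Proof of Stratified Bound}
Put $m:=\lceil40\ln(4N^2/\delta)\rceil$ and let $\Sigma$ change the signs of the $d$ original features independently at random. Then $\Sigma$ has cost at most $d$.

The number of rows kept in Lemma \ref{lem:rip} is binomial with mode $k$, so it equals $k$ with probability at least $1/(d+1)$. By conditioning, the lemma also holds for a uniformly random set of exactly $k$ rows, with failure probability $(d+1)\delta$ in place of $\delta$.

(a) Choose $\xi_1,\ldots,\xi_K$ uniformly without replacement and put $U:=H\Sigma$, with $H$ from Theorem \ref{thm:main}. The stratum consists of the $K$ appended features. On $\R^d$ the map $\sqrt{d/k}\,PU$ is then $\Phi\Sigma$, where $\Phi$ consists of a uniformly random set of $k$ rows of $\sqrt{d/k}\,W_n$. For large enough $C$, the matrix $\Phi$ is $(m,\epsilon/4)$-isometric with probability at least $1-\delta/2$. Apply Lemma \ref{lem:kw}, with failure probability $\delta/2$, to the $\binom N2$ differences.

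(b) We use the original form of the Johnson-Lindenstrauss lemma \cite{dg}. It says that projection of $\R^{K'}$ onto a uniformly random $k$-dimensional subspace, multiplied by $\sqrt{K'/k}$, preserves a given squared norm within $1\pm\epsilon/3$ except with probability $2e^{-\Omega(\epsilon^2k)}$. If $d$ is bounded in terms of $\gamma$, a uniformly random orthogonal matrix of order $d$ therefore suffices. So let $d$ be large and put $K':=\lfloor\sqrt d\rfloor$.

We have $m\epsilon^{-2}=O(d^{1/2-\gamma})$. By Lemma \ref{lem:rip}, some set of $K'$ rows of $\sqrt{d/K'}\,W_n$ is $(m,\epsilon/12)$-isometric. Fix such a set and take $H$ from Theorem \ref{thm:main}. By Lemma \ref{lem:kw}, with probability at least $1-\delta/2$, the appended features of $H\Sigma$, multiplied by $\sqrt{d/K'}$, preserve all squared distances within $1\pm\epsilon/3$.

Let $Q$ be an orthogonal matrix on the appended features whose first $K$ rows form a uniformly random orthonormal frame. By Householder's QR factorization we can take $Q$ to be a product of at most $K$ reflections on $K'$ coordinates. Its cost is then at most $2KK'\le2d$. Put $U:=QH\Sigma$, and let the stratum be the first $K$ appended features. The $k$ rows of $Q$ kept by $P$ span a uniformly random subspace. With probability at least $1-\delta/2$, they therefore add a further factor of only $1\pm\epsilon/3$. The product of the two factors lies within $1\pm\epsilon$. \qed

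\subsection{Proof of Lower Bound for Uniform Sampling}
We first treat a fixed matrix. We then show that there are too few matrices of small cost for fitting to help. Below, $\|\cdot\|_1$ is the sum of the absolute entries of a matrix and $\|\cdot\|_F$ is the Frobenius norm.

Put $N':=\lfloor N/2\rfloor$ and let $Y$ be the $d\times N'$ matrix with columns $X_{2i-1}-X_{2i}$. Its entries are independent and symmetric, lie in $\{0,\pm1\}$, and are non-zero with probability $\rho:=2(s/d)(1-s/d)$. Thus $s\le\rho d\le2s$. Put
\[
\mu:=\rho dN'=\E\|Y\|_1=\E\|Y\|_F^2\qquad\text{and}\qquad\beta:=10^{-3}.
\]
We may assume $T\le d\log_2d$, since otherwise no $k$ satisfies the hypothesis. The gates touch at most $2T$ of the appended features. After relabelling these, we may assume that $U$ acts only on the first $d+2T$ coordinates. Write $\bar U$ for the first $d$ columns of $U$.

\emph{A fixed matrix.} Put $m:=2^{2T/(\beta d)}$ and $\tau:=\sqrt{\beta/(m\mu)}$, and define
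\[
f_T(Z):=\min_{Z=Z_1+Z_2}\left(\tau\|Z_1\|_1+\|Z_2\|_F\right).
\]
This is a norm, and it is bounded by the Frobenius norm.

Let $U$ be a fixed product of $T$ gates. Write $\bar U=U_1+U_2$, where $U_1$ keeps the entries whose square is at least $1/m$. Each column of $U_1$ has absolute sum at most $\sqrt m$. By Lemma \ref{lem:entropy}, $\|U_2\|_F^2\le\beta d$; when $T=0$ this holds because $U_2=0$. Hence $\E\|U_1Y\|_1\le\sqrt m\,\mu$ and $\E\|U_2Y\|_F^2\le\beta\mu$, so that $\E f_T(\bar UY)\le2\sqrt{\beta\mu}$. The function $Y\mapsto f_T(\bar UY)$ is convex and $1$-Lipschitz, and Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:fixed}
\pr\left\{f_T(\bar UY)>3\sqrt{\beta\mu}\right\}\le e^{-\beta\mu/8}.
\end{equation}

\emph{All matrices at once.} A gate is specified by two coordinates and the angle of its normal. For $T\ge1$, round each angle to a multiple of $\sqrt\beta/(4T)$. This changes each gate by at most $\sqrt\beta/(2T)$ in operator norm, and so it changes $U$ by at most $\sqrt\beta/2$. Over all $T\le d\log_2d$ there are $\exp(O(d\ln^2d))$ rounded products.

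We have $\mu\ge sN'\ge(C/3)\,d\ln^2d$. For large enough $C$, the event in \eqref{eq:fixed} therefore occurs for none of the rounded products, except with probability $e^{-d}$. By the Chernoff bound, $\|Y\|_F\le2\sqrt\mu$ except with probability $e^{-\mu}$. When both statements hold,
\begin{equation}\label{eq:all}
f_T(\bar UY)\le4\sqrt{\beta\mu}\quad\text{for every $U$ of cost $T\le d\log_2d$.}
\end{equation}

Call a column of $Y$ typical if its squared norm lies between $\rho d/2$ and $3\rho d/2$. Since $\rho d\ge16$, Chebyshev's inequality shows that a column is typical with probability at least $3/4$. By Hoeffding's inequality, at least half of the columns are typical, except with probability $e^{-N'/8}$. For large enough $C$ the three exceptional probabilities sum to at most $1/d$. From now on we fix data outside the exceptional events.

\emph{Failure of RS.} Let $U$ have cost $T$, and put $Z:=\bar UY$ and $\theta:=\beta/\sqrt m$. By \eqref{eq:all} we can write $Z=Z_1+Z_2$ with $\|Z_1\|_1\le4\sqrt m\,\mu$ and $\|Z_2\|_F^2\le16\beta\mu$. For all real $x,y$ we have $\min\{(x+y)^2,\theta^2\}\le2\theta|x|+2y^2$. Hence
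\[
\sum_{i,j}\min\{Z_{ij}^2,\theta^2\}\le8\beta\mu+32\beta\mu<\mu/16 .
\]
The typical columns have total squared norm at least $\mu/4$, and $U$ preserves norms. So the image $z$ of some typical column satisfies
\[
\sum_i\min\{z_i^2,\theta^2\}<\tfrac14\|z\|_2^2\qquad\text{and}\qquad\|z\|_2^2\le3s .
\]

Let $I$ be the set of features kept by $P$. By Markov's inequality, with probability greater than $1/2$,
\begin{equation}\label{eq:markov}
\frac Dk\sum_{i\in I}\min\{z_i^2,\theta^2\}<\tfrac12\|z\|_2^2 .
\end{equation}
If $C\ge2/\beta^2$, the hypothesis on $k$ gives $k\le\theta^2d/(2s)$. Then $D\theta^2/k\ge2s>\frac12\|z\|_2^2$, so no term of the sum in \eqref{eq:markov} can equal $\theta^2$. The left side of \eqref{eq:markov} is therefore exactly $\frac Dk\|Pz\|_2^2$. Since $z=U(X_{2i-1}-X_{2i})$ for some $i$, this proves the theorem. \qed

\end{document}
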